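# Pooling the Data Rules Out Constant Regret in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether least squares on all of the data can achieve constant regret in linear Markov decision processes (MDPs). The algorithm `Cert-LSVI-UCB` of Zhang, Fan, He and Gu (2024) has a high-probability regret bound independent of the number of episodes $K$. It sorts its samples into layers and discards some of them, whereas `LSVI-UCB`, linear Thompson sampling and many other algorithms act on sums over all samples. We prove that every learner whose policy is a function of these sums can be forced, with probability at least $1/3$, to incur regret
$$\Omega\big(dH^2(d\log K+\zeta^2K)/\Delta\big).$$
Here $d$ is the feature dimension, $H$ the horizon, $\Delta$ the minimal suboptimality gap and $\zeta$ the misspecification level. For contextual bandits the bound is tight up to a factor $\log(d/\Delta)$. With Gaussian rewards the sums determine the likelihood, so constant regret is incompatible with the likelihood principle. We also show that, in contextual bandits, pooling permits constant regret when the model is exact and the contexts are fixed in advance, and that neither condition can be dropped.

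## 1 Introduction

Most algorithms for reinforcement learning (RL) with linear function approximation fit one regression per step of the horizon, using every sample collected so far. The standard example is `LSVI-UCB` (Jin et al., 2020). Under a minimal gap $\Delta$, its regret is $\tilde O(d^3H^5\Delta^{-1}\log K)$ with high probability (He et al., 2021).

Zhang et al. (2024) improved this to $\tilde O(d^3H^5/\Delta)$ for all $K$, allowing misspecification up to $\tilde O(\Delta/(\sqrt dH^2))$. Their algorithm assigns each sample to at most one of many layers and runs a separate regression in each layer. None of its estimators sees all of the data.

One might suspect that the layers only serve the proof. With Gaussian noise the pooled sums are sufficient statistics, so a better bonus or a sharper concentration inequality might seem to be all that `LSVI-UCB` lacks. We therefore ask:

<p align="center"><i>Can a learner that pools all of its data achieve constant regret?</i></p>

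The answer is no, however the learner processes the pooled sums. Our contributions are as follows.

- We prove a lower bound of $\Omega(dH^2(d\log K+\zeta^2K)/\Delta)$ for every pooled learner. No choice of bonus removes the $\log K$ from `LSVI-UCB`, and any positive misspecification level makes the worst-case regret linear despite the gap.
- For contextual bandits we give a matching upper bound. The quantity $d\log K+\zeta^2K$ is the square of the usual confidence radius, so both terms of that radius are unavoidable costs of pooling.
- With Gaussian rewards, the lower bound covers every learner that acts on the likelihood function, including every rule based on a Bayesian posterior.
- When the contexts are fixed in advance, a pooled bandit learner has constant regret if $\zeta=0$. None does if $\zeta>0$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The total variation distance between the laws of $X$ and $X'$ is $\mathrm{TV}(X,X')$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides logarithmic factors, which in our own results never involve $K$.

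## 2 Related Work

| Learner | Initial states | $\zeta=0$ | Small $\zeta>0$ |
|---|---|---|---|
| `LSVI-UCB` (He et al., 2021) | adaptive | $\tilde O(d^3H^5\Delta^{-1}\log K)$ | not covered |
| `Cert-LSVI-UCB` (Zhang et al., 2024) | adaptive | $\tilde O(d^3H^5\Delta^{-1})$ | $\tilde O(d^3H^5\Delta^{-1})$ |
| Every pooled learner (Theorem 5.1) | adaptive | $\Omega(d^2H^2\Delta^{-1}\log K)$ | $\Omega(dH^2\Delta^{-1}\zeta^2K)$ |
| Best pooled bandit learner (Theorem 5.6) | oblivious | constant | unbounded |

*Table 1: Gap-dependent regret. Upper bounds hold with high probability, and lower bounds with probability at least $1/3$.*

**Constant and logarithmic regret.** Zhang et al. (2023) obtained constant regret in misspecified linear contextual bandits by selecting data. Zhang et al. (2024) treated linear MDPs, building on the layered algorithms of Chu et al. (2011) and Vial et al. (2022). Papini et al. (2021) showed that `LSVI-UCB` itself has constant regret when initial states are i.i.d. and the optimal features span all reachable features. A factor $\log K$ is unavoidable in *expected* regret (Zhang, Zheng and Xue, 2026). Such bounds apply to `Cert-LSVI-UCB` as well, so they do not answer our question.

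**Least squares with adaptive or misspecified data.** Lai and Wei (1982) present an adaptive design on which least squares is inconsistent, with the smallest design eigenvalue growing like the logarithm of the largest. Our way of biasing a slope through its intercept descends from that example. Khamaru et al. (2021) and Lattimore (2023) proved that logarithmic factors in design-normalized error are unavoidable for all estimators. These results do not distinguish pooled learners from others.

Hamidi and Bayati (2020) used adaptive bias to defeat linear Thompson sampling. Lattimore et al. (2020) showed that unmodified `LinUCB` fails under misspecification, and we borrow from them the idea of hiding bias in many short feature vectors. Both results concern specific algorithms. We need to imitate the entire law of the pooled statistics, including the part the learner controls.

**The likelihood principle.** This principle holds that inference should depend on the data only through the likelihood function (Berger and Wolpert, 1988). Robins and Ritov (1997) showed that it conflicts with uniform consistency in an infinite-dimensional model. The conflict here arises in a finite-dimensional Gaussian linear model with bounded parameters.

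## 3 Preliminaries

An episodic MDP has a state space $\mathcal S$, a finite action space, horizon $H$, deterministic rewards $r_h\in[0,1]$ and transition kernels $\mathbb P_h$. In episode $k$ the learner is shown $s_1^k$ and runs a policy $\pi^k$. With the usual value functions,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
The initial states are *adaptive* if a possibly randomized rule chooses $s_1^k$ from the first $k-1$ trajectories. They are *oblivious* if the sequence is fixed in advance. Zhang et al. (2024) place no distributional assumption on them.

**Assumption 3.1** ($\zeta$-approximate linear MDP; Jin et al., 2020). There are a known feature map $\phi$ into the unit ball of $\mathbb R^d$, vector-valued signed measures $\mu_h$ with $\|\mu_h(\mathcal S)\|\le\sqrt d$, and vectors $\theta_h$ with $\|\theta_h\|\le\sqrt d$, such that for all $h,s,a$,
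$$\|\mathbb P_h(\cdot|s,a)-\langle\phi(s,a),\mu_h(\cdot)\rangle\|_{\rm TV}\le\zeta,\qquad |r_h(s,a)-\langle\phi(s,a),\theta_h\rangle|\le\zeta.$$

**Definition 3.2** (Minimal gap). $\Delta$ is the smallest nonzero value of $V_h^*(s)-Q_h^*(s,a)$.

**Definition 3.3** (Pooled learner). Write $\phi_h^t=\phi(s_h^t,a_h^t)$. The pooled statistic $\mathsf T_k$ consists of $k$ and, for every $h$,
$$\sum_{t<k}\phi_h^t(\phi_h^t)^\top,\qquad \sum_{t<k}\phi_h^t\,r_h^t,\qquad \sum_{t<k}\phi_h^t\,\delta_{s_{h+1}^t},$$
where $\delta_s$ is the point mass at $s$. A learner is *pooled* if $\pi^k=F(\mathsf T_k,s_1^k,\omega)$ for a measurable map $F$ and a random seed $\omega$ independent of the environment.

The map $F$ may be tailored to $\phi,H,\Delta,\zeta$ and the number of episodes, and there is no limit on computation. The third sum determines $\sum_t\phi_h^tV(s_{h+1}^t)$ for every function $V$. Thus `LSVI-UCB` is pooled for any regularizer and any bonus computed from $\mathsf T_k$. So is `ELEANOR` (Zanette et al., 2020).

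We also consider *linear contextual bandits*. Each episode has one decision, with feature $x$ satisfying $\|x\|\le1$. The reward $y$ is drawn from a law that depends on the state and action, with $1$-sub-Gaussian noise. Its mean lies in $[0,1]$ and is within $\zeta$ of $\langle x,\theta\rangle$, where $\|\theta\|\le\sqrt d$. Here $\mathsf T_k=(k,\sum xx^\top,\sum yx)$. Both `LinUCB` (Abbasi-Yadkori et al., 2011) and linear Thompson sampling (Agrawal and Goyal, 2013) are pooled.

## 4 Proposed Construction

We build several *worlds*, each consisting of an MDP and a rule for choosing initial states. Their optimal actions differ, but their pooled statistics have nearly the same law.

Fix a small absolute constant $\eta\le1/32$, chosen in Appendix A. Let $d\ge20$, $H\ge2$, $p=\lfloor d/2\rfloor-2$ and $\gamma=\Delta/(H-1)$. Assume $\gamma\le\eta^3$, and set
$$m=\lceil\eta^2/\gamma^2\rceil,\quad b=\lceil8\gamma m\rceil,\quad q=6b^2,\quad M=\lceil m/\eta^2\rceil,\quad \lambda=4\gamma(m+q).$$
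Since $\gamma m\ge1/\eta$, we have $b\le9\gamma m$, and
$$\gamma^2m\le2\eta^2,\qquad \frac1\eta\le b\le\min\Big\{13\eta\sqrt m,\frac1\gamma\Big\},\qquad q\le m,\qquad\lambda\le b.\tag{1}$$

### 4.1 The MDPs

Let $e_0,e_1,\dots,e_p,f_1,\dots,f_p$ be the standard basis of $\mathbb R^{2p+1}$. The actions are $0,\dots,p$. There are two absorbing states: `good`, with reward $1$, and `bad`, with reward $0$. At every other state the reward is $0$ and each action carries a vector $z$ with $\|z\|_1\le3$. These states are of two kinds.

- For each such $z$ there is a *forced state*, where all actions carry $z$. It also has a *marked* copy, used only for misspecification.
- For each $B\subseteq[p]$ there is a *decision state* $s_B$. Action $j\in B$ carries $e_j$, and the other actions carry $e_0$.

The features are $(1/4,z/4,0,0)$ for an action carrying $z$, $(0,0,1,0)$ at `good`, and $(0,0,0,1)$ at `bad`. We append a zero coordinate if $d$ is odd. For a parameter $\vartheta\in\mathbb R^{2p+1}$, let
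$$\mu_1(\{\texttt{good}\})=(2,4\vartheta,1,0),\qquad \mu_1(\{\texttt{bad}\})=(2,-4\vartheta,0,1).$$
For $h\ge2$ use the same measures with $\vartheta=0$. Take $\theta_h=(0,0,1,0)$.

The *outcome* of an episode is $y=1$ if it reaches `good`, and $y=0$ otherwise. Playing $z$ gives $\mathbb Ey=\frac12+\langle z,\vartheta\rangle$ and value $(H-1)\mathbb Ey$.

Draw a $p\times p$ matrix $U$ with independent entries uniform on $[0,1/p]$, and put $g_l=f_l+\sum_{j\in[p]}U_{lj}e_j$. In world $i\in\{0,\dots,p\}$, define $\vartheta$ by
$$\langle e_0,\vartheta\rangle=-\gamma,\qquad \langle e_j,\vartheta\rangle=-2\gamma\,\mathbb 1[j\ne i],\qquad \langle g_l,\vartheta\rangle=0\qquad(j,l\in[p]).$$
Thus $e_0$ is the best choice at a decision state in world $0$. In world $i\ge1$, the vector $e_i$ is best whenever it is offered.

We have $\|\vartheta\|_\infty\le2\gamma$, so all transition probabilities are valid. The vector of total variations of $\mu_h$ has squared norm at most $18+256\gamma^2d\le d$. Each of these MDPs is therefore exactly linear, with minimal gap $\Delta$.

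### 4.2 Main schedule

An *episode at $z$* is one started from the forced state carrying $z$. The schedule has an integer parameter $J\ge1$ and calls a subroutine, the *cover*. Both are specified in Section 4.3.

**Set-up.** Run one episode at $2^{-r}e_j$ for every $r\in[J]$ and $j\in[p]$. Run $JM$ episodes at $0$. Initialize the cover.

**Round $\tau=1,2,\dots$ in world $i$.**

1. *Window.* Set $B=[p]$ and present $s_B$ repeatedly. Remove $j$ from $B$ once $e_j$ has been played $m$ times in this window. Stop when $B$ is empty or $e_0$ has been played $pm$ times.
2. *Completion.* Use forced states to bring this round's totals to exactly $m$ plays of each $e_j$, $j\in[p]$, and $pm$ plays of $e_0$.
3. *Padding.* For each $j\in[p]$, run $m$ episodes at $-e_j$. If $j\ne i$, also run $q$ episodes at $e_j$ and $q$ at $-e_j$. If $j=i$, run these $2q$ episodes at $0$ instead.
4. *Smoothing.* Run one episode at $2^{-(J+\tau)}e_j$ for each $j\in[p]$, and $M$ episodes at $0$.
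5. *Cover.* Run one block of the cover.

The learner makes a real choice only in Step 1. Every round has a deterministic length, the same in all worlds.

### 4.3 Subroutine: the cover

In world $0$ the outcomes of the cover are fair coins. In world $i\ge1$ the cover supplies the part of the Gram matrix omitted in Step 3, while making $e_i$ look worse than it is. We use two versions.

**Adaptive cover ($\zeta=0$).** Let $J$ be the least integer with $2^J\ge6bp^2/\eta$. The cover maintains $p$ groups of episodes. Group $l$ is initialized with $4^J$ episodes at $g_l$.

Round $\tau$ extends the group $l\equiv\tau\pmod p$. Suppose this group has $4^r$ episodes, with mean vector $\bar g_l$ and centered outcome sum $\Xi=\sum(y-\frac12)$. Add $3\cdot4^r$ episodes to it. In world $0$ they are at $g_l$. In world $i\ge1$ they are at
$$\bar g_l+4b\,2^{-r}\sigma e_i,\qquad \sigma=\epsilon\,\mathrm{sgn}(\Xi),\tag{2}$$
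where $\mathrm{sgn}(0)=1$ and $\epsilon$ is an independent random sign with
$$\mathbb E\epsilon=\frac{\lambda2^r}{3b\,\mathbb E|\Xi|}.$$
Appendix B.1 checks that this rule is well defined.

**Biased cover ($0<\zeta\le\gamma/\sqrt d$).** Let $J\ge1$ be the least integer with $2^J\ge1/(b\zeta)$. Put $t=q4^J$ and $\zeta'=\lambda2^{-J}/(2q)$. No initialization is needed.

In world $0$ a block consists of $2t$ episodes at $0$. In world $i\ge1$ it consists of $t$ episodes from each of the two marked states carrying $\pm2^{-J}e_i$. At the first step we change their success probabilities from $\frac12$ to $\frac12\mp\zeta'$.

By (1), $\zeta'\le2^{-J}/(12b)\le\zeta/12$, so Assumption 3.1 holds. The gap is unchanged, because all actions at a marked state remain equivalent.

## 5 Regret of Pooled Learners

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $d\ge20$, $H\ge2$, $0<\Delta\le cH$ and $0\le\zeta\le\Delta/(\sqrt dH)$. For every pooled learner and every $K\ge C(dH/\Delta)^{10}$, there are a $\zeta$-approximate linear MDP with minimal gap $\Delta$ and adaptive initial states such that, with probability at least $1/3$,
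$$\mathrm{Regret}(K)\ \ge\ c\,\frac{dH^2}{\Delta}\big(d\log K+\zeta^2K\big).\tag{3}$$
Moreover, for every pooled learner there are a single such MDP and a single rule for initial states under which, with probability at least $1/3$, inequality (3) holds for infinitely many $K$.

The range of $\zeta$ includes the regime in which `Cert-LSVI-UCB` has constant regret. The second assertion rules out finite total regret even if the bound may depend arbitrarily on the instance.

For $H=2$ the hard instances are contextual bandits with Bernoulli rewards. In that setting the theorem is tight, by a standard analysis of `LinUCB` with a growing regularizer.

**Proposition 5.2.** Let $\delta\in(0,1)$ and $\zeta\le\Delta/4$. There is a pooled bandit learner, given $\zeta$ and $\delta$, such that under adaptive contexts, with probability at least $1-\delta$, for all $K$,
$$\mathrm{Regret}(K)\le C\,\frac d\Delta\Big(d\log(2K)+\zeta^2K+\log\frac1\delta\Big)\log\frac{2d}\Delta.$$

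**Remark 5.3.** Pooling is also costly in expectation. Let $\zeta=0$ and $\iota=\log(2d/\Delta)$. With $\Delta$ known, the data selection rule of Zhang et al. (2023) gives bandit regret $O(d\iota(d\iota+\log(1/\delta))/\Delta)$, as Appendix C.1 recalls. Taking $\delta=1/K$, the coefficient of $\log K$ in its expected regret is $O(d\iota/\Delta)$. For pooled learners that coefficient is $\Omega(d^2/\Delta)$.

**Theorem 5.4.** Consider linear contextual bandits with Gaussian noise of known variance $1/4$. Theorem 5.1, with $H=2$, holds for every learner whose action depends only on $k$, the current context, a random seed, and the likelihood function of the linear model up to a constant factor.

**Remark 5.5.** Theorem 5.4 covers every rule that acts on the posterior under a fixed prior, even when the model is exactly correct. It is consistent with sufficiency, which compares parameters under a common design rule. Our worlds use different rules, and the learner is not told which is in force. Data selection guards against all of them at once.

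The last theorem shows what remains without adaptivity.

**Theorem 5.6.** Suppose the initial states are oblivious.

(a) For bandits with $\zeta=0$ and known $\Delta$, there is a pooled learner that, with probability at least $1-\delta$, plays a suboptimal action in only $\tilde O(d^2/\Delta^2)$ episodes in total.

(b) For the parameters of Theorem 5.1 with $\zeta>0$, every pooled learner has infinite total regret with probability at least $1/3$ on some $\zeta$-approximate linear MDP with gap $\Delta$ and some fixed sequence of initial states. For $H=2$ this instance is a contextual bandit.

## 6 Technical Challenges and Proof Techniques

### 6.1 Challenge 1. Deceiving every function of the pooled statistic

A bias in the least-squares estimate is not enough. A pooled learner may inspect the Gram matrix or the last binary digits of a sum, and react to anything unusual.

**Our approach: imitating the whole law.** Within group $l$, the coordinate $f_l$ acts as an intercept and $e_i$ as a slope. A new block contributes to the slope through the difference between the new and old mean outcomes. The old mean is already known when the block is placed, so rule (2) can choose the sign of the expected contribution.

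Each such move quadruples one of $p$ groups, so about $d\log K$ moves fit into $K$ episodes. With misspecification, a move of the same strength takes about $\zeta^{-2}$ episodes, so about $\zeta^2K$ moves fit.

The rest of the schedule hides the side effects. Padding matches the Gram matrix, the random matrix $U$ hides the displacement of $\bar g_l$, and smoothing hides the fractional digits and the total number of successes. The fluctuations of the bias are small compared with the noise in the actual plays of $\pm e_i$.

### 6.2 Challenge 2. Preventing the learner from marking its own data

The learner's actions affect $\mathsf T_k$. It could try to use this as memory, for example by stopping its exploration only when some count has a special value.

**Our approach: completing each window.** Step 2 supplies every play that the learner declined to make. At the end of a round, the law of the statistic therefore does not depend on the learner, and each window starts with the same uncertainty about the world. For each $i$, the learner either plays $e_i$ a full $m$ times, which is costly in world $0$, or leaves it unfinished, which is costly in world $i$. On average this costs $\Omega(dH^2/\Delta)$ per round in at least one world.

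## 7 Conclusions and Limitations

Constant regret requires information that the pooled least-squares statistics do not retain. In contextual bandits, the cost of keeping only these statistics is $d(d\log K+\zeta^2K)/\Delta$, up to a logarithm that does not involve $K$.

**Limitations.** The lower bounds do not cover learners with additional memory, such as stored earlier estimates or history-dependent regression weights. For general MDPs, the optimal powers of $d$ and $H$ for pooled learners remain open. Theorem 5.6(a) is proved only for bandits with a known gap. We do not know whether it extends to exact linear MDPs with a fixed initial distribution and no coverage assumption.

## A Lower Bound for Pooled Learners

This section proves Theorem 5.1 from four lemmas, whose proofs are in Appendix B. We write $\Pr_i$ and $\mathbb E_i$ for probability and expectation in world $i$, including the draw of $U$. The constants in Lemmas A.1–A.3 do not depend on $\eta$.

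Define the *summary* of a set of episodes as
$$\Big(\sum1,\ \sum z,\ \sum zz^\top,\ \sum y,\ \sum yz\Big),$$
where $z$ is the vector played and $y$ is the outcome. In our MDPs, $\mathsf T_k$ is a function of the summary of the first $k-1$ episodes. In particular, its components for $h\ge2$ depend only on $\sum1$ and $\sum y$.

The first lemma describes what either cover contributes.

**Lemma A.1.** Let $i,\tau\ge1$, and let $G$ be the summary of the cover episodes after round $\tau$ in world $0$. In world $i$ the corresponding summary is
$$G'+\big(0,\ 0,\ 2q\tau\,e_ie_i^\top,\ 0,\ We_i\big),$$
where $\mathrm{TV}(G,G')\le C\eta$ and
$$W\in2^{-(J+\tau)}\mathbb Z,\qquad \mathbb EW=-\lambda\tau,\qquad \mathrm{Var}\,W\le25b^2\tau.$$

Once the other episodes are included, the worlds look alike.

**Lemma A.2.** For all $i\ge1$ and $\tau\ge0$, the laws in worlds $0$ and $i$ of the summary of all episodes after round $\tau$ are within $C\eta$ in total variation. In each world this summary is independent of $\omega$.

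Let $E_{\tau,i}$ be the event that $i$ is still in $B$ when window $\tau$ stops.

**Lemma A.3.** For all $i,\tau\ge1$, we have $|\Pr_0(E_{\tau,i})-\Pr_i(E_{\tau,i})|\le C\eta$.

We now fix $\eta$ so that the bounds in Lemmas A.2 and A.3 are at most $0.1$. The requirement $\gamma\le\eta^3$ then follows from $\Delta\le\eta^3H/2$.

**Lemma A.4.** Let $K\ge C(dH/\Delta)^{10}$. Within $K$ episodes, the schedule completes at least $cd\log K$ rounds with the adaptive cover, and at least $\lfloor c\zeta^2K\rfloor$ rounds with the biased cover.

**Proof of Theorem 5.1.** By Lemma A.4, one of the covers completes $N\ge c(d\log K+\zeta^2K)$ rounds. Define variables in $[0,1]$ by
$$X_0=\frac1{Np}\sum_{\tau\le N}\sum_{i\in[p]}\mathbb 1[E_{\tau,i}^c],\qquad X_i=\frac1N\sum_{\tau\le N}\mathbb 1[E_{\tau,i}]\quad(i\in[p]).$$
On $E_{\tau,i}^c$ the learner chose $e_i$ exactly $m$ times in window $\tau$, which costs $m\Delta$ in world $0$. On $E_{\tau,i}$ it chose $e_0$ exactly $pm$ times while $e_i$ was offered, which costs $pm\Delta$ in world $i$. Hence, in every world $i\in\{0,\dots,p\}$,
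$$\mathrm{Regret}(K)\ge Npm\Delta\,X_i.$$

Lemma A.3 gives
$$\mathbb E_0X_0+\frac1p\sum_{i\in[p]}\mathbb E_iX_i\ge0.9.$$
Some world therefore has $\mathbb E_iX_i\ge0.45$. Since $\mathbb E_iX_i\le\frac18+\frac78\Pr_i(X_i\ge\frac18)$, that world has $\Pr_i(X_i\ge\frac18)\ge0.37$. Also $pm\Delta\ge cdH^2/\Delta$. Thus (3) holds with probability at least $0.37$, and fixing a suitable value of $U$ proves the first assertion.

For the second assertion, use the adaptive cover if $\zeta=0$ and the biased cover otherwise. This choice gives the required $N$ for all large $K$, and the worlds do not depend on $K$. One of the $p+1$ worlds is selected above for infinitely many $K$. By the reverse Fatou lemma, in that world (3) holds infinitely often with probability at least $0.37$. Fix $U$ as before. ∎

## B Proofs of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

**Adaptive cover.** In world $i$, every vector in group $l$ has the form $g_l+ue_i$ and is orthogonal to $\vartheta$. So in both worlds the cover outcomes are independent fair coins, independent of $U$ and of the signs $\epsilon$.

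For a group of $t=4^r$ episodes,
$$\mathbb E|\Xi|=\frac t2\binom t{t/2}2^{-t}\ge\sqrt{t/8}\ge\frac{2^r}3.$$
Since $\lambda\le b$, the prescribed mean of $\epsilon$ lies in $[0,1]$.

A move displaces $\bar g_l$ by $3b2^{-r}\sigma e_i$. The total displacement is at most $6b2^{-J}$. Every vector used therefore has $\ell_1$ norm at most $2+10b2^{-J}\le3$, and the rule is well defined.

After round $\tau$, let group $l$ have $t_l$ episodes and $Y_l$ successes. Set
$$G'=\sum_l\big(t_l,\ t_l\bar g_l,\ t_l\bar g_l\bar g_l^\top,\ Y_l,\ Y_l\bar g_l\big).$$
The summary $G$ is the same expression with $g_l$ in place of $\bar g_l$. Conditional on the outcomes and signs, replacing $g_l$ by $\bar g_l$ translates $p$ entries of $U$, each by at most $6b2^{-J}$. These entries are uniform on an interval of length $1/p$, so
$$\mathrm{TV}(G,G')\le6bp^22^{-J}\le\eta.$$

The actual summary exceeds $G'$ by the centered sums $\sum(z-\bar g_l)(z-\bar g_l)^\top$ and $\sum y(z-\bar g_l)$, added over groups. Let $\Xi'$ be the centered outcome sum of a new block. By the formula for merging two samples, one move increases these centered sums by
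$$\frac{3t}4(4b2^{-r})^2e_ie_i^\top=2q\,e_ie_i^\top$$
and
$$\frac{3t}4\cdot4b2^{-r}\sigma\Big(\frac{\Xi'}{3t}-\frac\Xi t\Big)e_i=b2^{-r}\big(\sigma\Xi'-3\epsilon|\Xi|\big)e_i,\tag{4}$$
respectively. Let $W$ be the sum of the coefficients in (4) over the $\tau$ moves.

Both $\Xi$ and $\Xi'$ are integers, and $r\le J+\tau$, so $W\in2^{-(J+\tau)}\mathbb Z$. The variable $\Xi'$ is centered and independent of $\sigma$. By the choice of $\mathbb E\epsilon$, each coefficient has mean $-\lambda$.

For the variance, consider one group that has made $n$ moves, indexed by $r$. The sum $\sum_r2^{-r}\sigma_r\Xi_r'$ is a martingale with variance $3n/4$. To $\sum_r2^{-r}\epsilon_r|\Xi_r|$ we apply the Efron–Stein inequality.

- This sum is $2^{1-r}$-Lipschitz in an outcome first counted in $\Xi_r$. There are at most $4^r$ such outcomes, each of variance $1/4$. Together they contribute at most $1$.
- The sign $\epsilon_r$ contributes at most $4^{-r}\mathbb E\Xi_r^2=1/4$.

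Its variance is thus at most $5n/4$. The group's part of $W$ has standard deviation at most
$$b\sqrt n\big(\sqrt{3/4}+3\sqrt{5/4}\big)\le5b\sqrt n.$$
The groups are independent, so $\mathrm{Var}\,W\le25b^2\tau$.

**Biased cover.** Let $Y_\pm$ count the successes at the two marked states. Then $\sum z=0$ and $\sum zz^\top=2q\tau e_ie_i^\top$. The decomposition holds with
$$G'=(2t\tau,\,0,\,0,\,Y_++Y_-,\,0),\qquad W=2^{-J}(Y_+-Y_-).$$
Here $\mathbb EW=-2^{1-J}t\tau\zeta'=-\lambda\tau$ and $\mathrm{Var}\,W\le q\tau/2=3b^2\tau$.

In world $0$ the number of successes is $\mathrm{Bin}(2t\tau,\frac12)$. The variable $Y_++Y_-$ has the same mean and $1-4\zeta'^2$ times the variance. Lemma D.1 and (1) give $\mathrm{TV}(G,G')\le C(t^{-1/2}+\zeta'^2)\le C\eta$. ∎

### B.2 Proof of Lemma A.2

Generate the outcomes outside the cover from a separate i.i.d. list for each vector played. The success probabilities of these lists do not depend on $U$. At the end of a round, a deterministic number of entries has been read from each list. The success counts are therefore independent binomials, independent of the cover and of $\omega$. The cover also does not depend on $\omega$, which proves the independence claim.

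Call an episode outside the cover *local* if its vector is a multiple of $e_i$, including $0$. The other episodes outside the cover have the same summary law in both worlds, and we can omit them. Put $L=J+\tau$ and $n=\tau(m+q)$. The local episodes are:

| Vector | World $0$ | World $i$ |
|---|---|---|
| each of $e_i$ and $-e_i$ | $n$ | $\tau m$ |
| $0$, from padding | $0$ | $2q\tau$ |
| each $2^{-r}e_i$, $r\in[L]$ | $1$ | $1$ |
| $0$, from set-up and smoothing | $LM$ | $LM$ |

*Step 1: the fractional vectors.* In world $i$ the outcomes at $2^{-r}e_i$ are fair coins. Replace them by fair coins in world $0$ too. This costs at most $\sum_r2\gamma2^{-r}\le2\gamma$ in total variation, and it settles the case $\tau=0$. Assume from now on that $\tau\ge1$.

The local values of $\sum1$ and $\sum z$ agree in the two worlds. The local values of $\sum zz^\top$ differ by $2q\tau e_ie_i^\top$, which Lemma A.1 restores. Write $Y,Se_i$ for the local values of $\sum y,\sum yz$ in world $0$, and $Y',S'e_i$ for those in world $i$. It suffices to compare
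$$(G,Y,S)\qquad\text{with}\qquad(G',Y',S'+W).$$

*Step 2: the number of successes.* In either world the local success count is $Z+R$. Here $Z\sim\mathrm{Bin}(LM,\frac12)$ comes from the last row of the table and is independent of everything else.

The variable $R$ is a sum of $2n+L\le5mL$ independent Bernoulli variables. Its mean is $n+L/2$ in both worlds, since the biases at $e_i$ and $-e_i$ cancel. Condition on everything except $Z$ and apply Lemma D.1. Replacing $R$ by $\lfloor n+L/2\rfloor$ changes the joint law by at most
$$C\,\frac{1+\sqrt{mL}}{\sqrt{LM}}\le C\eta.$$
After this replacement, the success count has the same law in both worlds and is independent of the other coordinates.

*Step 3: the coordinate along $e_i$.* We have $S=X+D$ and $S'=X'+D$, where
$$X+n\sim\mathrm{Bin}(2n,\tfrac12-2\gamma),\qquad X'+\tau m\sim\mathrm{Bin}(2\tau m,\tfrac12).$$
The independent variable $D$ comes from the fractional vectors and is uniform on $2^{-L}\mathbb Z\cap[0,1)$. The means of $X$ and $X'$ are $-\lambda\tau$ and $0$. The ratio of their variances is
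$$(1+q/m)(1-16\gamma^2),$$
which by (1) lies in $[1/2,2]$ and is within $C\eta^2$ of $1$.

Condition on the cover in world $i$, which fixes $G'$ and $W$. Write $D+W=D'+I$, with $I$ an integer and $D'\in[0,1)$. Since $W\in2^{-L}\mathbb Z$, the variable $D'$ has the same law as $D$. Given $D'$, the integer $I$ is fixed and $|I-W|\le1$. Lemma D.1, applied to $X$ and $X'+I$, shows that the conditional law of $S'+W$ is within
$$C\,\frac{1+|W+\lambda\tau|}{\sqrt{\tau m}}+C\eta^2$$
of the law of $S$. By Lemma A.1 and (1), the expectation of this bound is at most $C\eta$.

Finally, $S$ is independent of $G$, and $\mathrm{TV}(G,G')\le C\eta$. Adding the errors proves the lemma. ∎

### B.3 Proof of Lemma A.3

Because the learner is pooled, the indicator of $E_{\tau,i}$ is the same function in both worlds of the following independent inputs:

- the summary after round $\tau-1$;
- the seed $\omega$;
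- the next $pm$ entries of the list for $e_0$, and the next $m$ entries of the list for each $e_j$.

The laws of the first input differ by at most $C\eta$, by Lemma A.2. Among the others, only the list for $e_i$ changes, from success probability $\frac12-2\gamma$ to $\frac12$. The Kullback–Leibler divergence of its $m$ entries is at most $16m\gamma^2\le32\eta^2$. By Pinsker's inequality, this adds at most $4\eta$. ∎

### B.4 Proof of Lemma A.4

Outside the cover, the set-up and $N$ rounds take at most $C(J+N)d/\gamma^2$ episodes.

For the adaptive cover, $4^J\le Cd^4/\gamma^2$. Take $N=p\lfloor\frac14\log_2K\rfloor$. The cover then uses
$$p\,4^{J+N/p}\le Cd^5\gamma^{-2}\sqrt K$$
episodes. The assumed lower bound on $K$ makes the total at most $K$.

For the biased cover we may assume $\zeta^2K\ge1$. Then $J\le\log_2K$, and the set-up takes at most $K/2$ episodes. Since $b\le1/\gamma\le1/\zeta$, we have $t\le24/\zeta^2$. Since $d/\gamma^2\le1/\zeta^2$, a whole round takes at most $C/\zeta^2$ episodes. ∎

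## C Proofs of the Remaining Results

### C.1 Proof of Proposition 5.2 and Remark 5.3

Set
$$\beta_k^2=2\big(d\log(2k)+2\log(1/\delta)+\zeta^2k\big),\qquad A_k=\sum_{t<k}x_tx_t^\top,\qquad\Lambda_k=\frac{\beta_k^2}dI+A_k.$$
Let $\hat\theta_k=\Lambda_k^{-1}\sum_{t<k}y_tx_t$. The learner maximizes $\langle x,\hat\theta_k\rangle+2\beta_k\|x\|_{\Lambda_k^{-1}}$.

We have $\Lambda_k\succeq I+A_k$. By Lemma D.2, with probability at least $1-\delta$, noise and misspecification together contribute at most $\beta_k$ to $\|\hat\theta_k-\theta\|_{\Lambda_k}$ for every $k$. Regularization contributes at most $\beta_k\|\theta\|/\sqrt d\le\beta_k$. By optimism, the regret of episode $k$ is at most $4\beta_k\|x_k\|_{\Lambda_k^{-1}}+2\zeta$.

If an episode $k\le K$ has regret at least $\varepsilon\ge\Delta$, then
$$\varepsilon/8\le\beta_k\|x_k\|_{\Lambda_k^{-1}}=\|x_k\|_{(I/d+A_k/\beta_k^2)^{-1}}\le\beta_K\|x_k\|_{(\beta_K^2I/d+A_k)^{-1}}.$$
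By Lemma D.3 there are at most $Cd\beta_K^2\iota/\varepsilon^2$ such episodes, where $\iota=\log(2d/\Delta)$. Summing over $\varepsilon=\Delta,2\Delta,4\Delta,\dots$ gives regret at most $Cd\beta_K^2\iota/\Delta$. This proves the proposition.

For the remark, let $\zeta=0$ and fix $\beta^2=C_1(d\iota+\log(1/\delta))$. Run the same rule, but keep a sample only if $\beta\|x_k\|_{\Lambda_k^{-1}}\ge\Delta/8$. Lemma D.3 bounds the number kept by $n=Cd\beta^2\iota/\Delta^2$.

Lemma D.2, with regularizer $\beta^2/d$, bounds the squared noise term by $d\log(1+n/\beta^2)+2\log(1/\delta)$. This is at most $\beta^2$ for a large absolute constant $C_1$. Every suboptimal episode is then kept, and the same count gives regret at most $Cd\beta^2\iota/\Delta$ for all $K$. ∎

### C.2 Proof of Theorem 5.4

Up to a constant factor, the likelihood is
$$\theta\mapsto\exp\Big(4\Big\langle\theta,\sum yx\Big\rangle-2\theta^\top\Big(\sum xx^\top\Big)\theta\Big),$$
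so the learner is pooled. Use the construction with $H=2$. Replace every outcome by a Gaussian variable with the same mean and variance $1/4$, and omit the fractional vectors from the set-up and Step 4.

In Appendix B.1 we now have $\mathbb E|\Xi|=\sqrt{t/(2\pi)}\ge2^r/3$. The means and variance bounds are unchanged, and the lattice property of $W$ is no longer needed.

In Appendices B.1 and B.2, replace each use of Lemma D.1 by the Gaussian inequality (5), which allows real shifts. Step 3 of Appendix B.2 then applies directly with $D=0$ and $I=W$. In Appendix B.3 the divergence per outcome is $8\gamma^2$. The rest of the proof is unchanged. ∎

### C.3 Proof of Theorem 5.6(a)

Let $\Lambda_k=I+\sum_{t<k}x_tx_t^\top$, let $\hat\theta_k$ be the corresponding ridge estimate, and let $\rho\in(0,1)$. If some available action has $\|x\|_{\Lambda_k^{-1}}>\rho$, the learner plays the first such action. Otherwise it plays the first action whose estimate is within $\Delta/2$ of the largest estimate.

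Consider an ideal run that, in the second case, plays the first truly optimal action. Its features are deterministic, so its noise variables $\xi_t$ are independent. We show that in this run, with probability at least $1-\delta$,
$$|\langle x,\hat\theta_k-\theta\rangle|<\Delta/4\quad\text{for all }k\text{ and all }x\text{ with }\|x\|\le1,\ \|x\|_{\Lambda_k^{-1}}\le\rho.$$
On this event the actual and ideal runs coincide, by induction.

Put $Z_k=\Lambda_k^{-1}\sum_{t<k}x_t\xi_t$. For $k<k'$, write $P=\Lambda_k^{-1}-\Lambda_{k'}^{-1}\succeq0$. The squared coefficients of the noise variables in $\langle u,Z_k-Z_{k'}\rangle$ sum to
$$u^\top\big[P(\Lambda_k-I)P+\Lambda_{k'}^{-1}(\Lambda_{k'}-\Lambda_k)\Lambda_{k'}^{-1}\big]u=u^\top(P-P^2)u\le u^\top Pu.$$
Let $v_k=\mathrm{tr}\,\Lambda_k^{-1}\in(0,d]$. Each coordinate of $Z_k$ thus has sub-Gaussian increments for the metric $|v_k-v_{k'}|^{1/2}$.

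Split time into at most $\lceil d/\rho^2\rceil$ intervals, on each of which $v_k$ varies by at most $\rho^2$. On one interval, the covering number at scale $s\le\rho$ is at most $2\rho^2/s^2$, so the entropy integral is at most $C\rho$. Let $k_0$ be the first index of the interval, and put $\ell=\log(2d/(\rho\delta))$.

Apply Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) to each coordinate of $Z_k-Z_{k_0}$. Also note that each coordinate of $\Lambda_{k_0}^{1/2}Z_{k_0}$ is $1$-sub-Gaussian. A union bound shows that, with probability at least $1-\delta$, on every interval,
$$\sup_k\|Z_k-Z_{k_0}\|\le C\rho\sqrt{d\ell},\qquad\|Z_{k_0}\|_{\Lambda_{k_0}}\le C\sqrt{d\ell}.$$

If $\|x\|\le1$ and $\|x\|_{\Lambda_k^{-1}}\le\rho$, then $\|x\|^2_{\Lambda_{k_0}^{-1}}\le2\rho^2$. The regularization bias at $x$ is at most $\rho\sqrt d$. The total error is therefore at most $C\rho\sqrt{d\ell}$, which is below $\Delta/4$ for
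$$\rho=c\Delta\big/\sqrt{d\log(2d/(\Delta\delta))}.$$
Suboptimal actions occur only in the first case of the rule. By Lemma D.3, that case occurs $\tilde O(d^2/\Delta^2)$ times. ∎

### C.4 Proof of Theorem 5.6(b)

Use worlds $0$ and $1$ with the biased cover. Skip every window, so that Step 2 supplies all its plays. Lemma A.2 still applies to the summary of the set-up and rounds.

For each $r\ge1$, insert after round $r^9$ an *extra block* of $A_r$ episodes at $e_1$ and $A_r'$ episodes at $e_0$. The counts are independent and uniform on $\{r^3,\dots,2r^3\}$. Follow the block with one episode from the decision state $s_{\{1\}}$. This sequence of initial states can be drawn in advance. We compare the summaries seen at the $r$-th decision, jointly with $\omega$.

First, delete the earlier decision episodes. They contribute fewer than $r$ plays and successes at each of $e_0$ and $e_1$. Condition on $\omega$ and the history before the $r$-th extra block. Shifting its uniform counts by less than $r$ costs $O(r^{-2})$ in total variation. Given the total counts, adjusting the successes costs $O(r/r^{3/2})$, by Lemma D.1. So the deletion changes the law by $o(1)$ in each world.

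What remains is the summary of the set-up and rounds plus an independent summary of the extra blocks. The extra blocks differ between the worlds only in their outcomes at $e_1$, of which there are at most $2r^4$. In world $1$, redraw these outcomes with the probabilities of world $0$. The rounds contain an independent $\mathrm{Bin}(r^9m,\frac12)$ success count at the same vector. By Lemma D.1, the redrawing therefore costs $O(r^4/r^{9/2})=o(1)$.

By Lemma A.2, the learner's inputs at the $r$-th decision are now within $0.1+o(1)$ in the two worlds. Every action at $s_{\{1\}}$ is suboptimal in one of them. The two error probabilities therefore sum to at least $0.9-o(1)$.

In one world the error probability has limit superior at least $0.45$. By the reverse Fatou lemma, the learner errs infinitely often there with at least that probability. Each error costs $\Delta$. Fixing $U$ and the counts $(A_r,A_r')_{r\ge1}$ completes the proof. ∎

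## D Auxiliary Lemmas

**Lemma D.1.** Let $X$ and $X'$ be integer translates of sums of independent Bernoulli variables, with variances $v>0$ and $v'\in[v/2,2v]$. Then
$$\mathrm{TV}(X,X')\le C\Big(\frac{1+|\mathbb EX-\mathbb EX'|}{\sqrt v}+\Big|\frac{v'}v-1\Big|\Big).$$

*Proof.* A sum of independent Bernoulli variables with variance $v$ is within $C/\sqrt v$, in total variation, of a normal variable with the same mean and variance rounded to the nearest integer (Chen et al., 2011, Theorem 7.1). Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(a,v),\mathcal N(a',v')\big)\le C\Big(\frac{|a-a'|}{\sqrt v}+\Big|\frac{v'}v-1\Big|\Big).\tag{5}$$
Rounding does not increase total variation. ∎

**Lemma D.2** (Abbasi-Yadkori et al., 2011, Theorem 1; Zanette et al., 2020, Lemma 8). Let $x_t$ be predictable with $\|x_t\|\le1$, and let $\xi_t$ be conditionally $1$-sub-Gaussian. For $\kappa>0$, put $\Lambda_n=\kappa I+\sum_{t\le n}x_tx_t^\top$. With probability at least $1-\delta$, for all $n$,
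$$\Big\|\sum_{t\le n}x_t\xi_t\Big\|^2_{\Lambda_n^{-1}}\le d\log\Big(1+\frac n{d\kappa}\Big)+2\log\frac1\delta.$$
For any numbers $|a_t|\le\zeta$, we also have $\|\sum_{t\le n}x_ta_t\|_{\Lambda_n^{-1}}\le\zeta\sqrt n$.

**Lemma D.3** (Elliptical counting). With $\Lambda_n$ as above and $\rho\le1$, the number of indices $t$ with $\|x_t\|_{\Lambda_{t-1}^{-1}}\ge\rho$ is at most $Cd\rho^{-2}\log(2+1/(\kappa\rho^2))$.

*Proof.* Keep any $n$ such vectors and delete all others, which can only increase the norms in question. Comparing determinant and trace gives $n\log(1+\rho^2)\le d\log(1+n/(d\kappa))$. With $u=n\rho^2/d$, this implies $u/2\le\log(1+u/(\kappa\rho^2))$. Hence $u\le C\log(2+1/(\kappa\rho^2))$. ∎
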